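\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\begin{center}
{\LARGE The Optimal Breakdown Point of\\[2mm] Principal Component Analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Keywords:} principal component analysis, breakdown point, Kakeya set, zone theorem

\begin{center}{\bf Abstract}\end{center}
Outliers can turn the output of principal component analysis (PCA) perpendicular to the truth. The number needed to do so has been bounded for particular methods, such as modal PCA. This study determines, up to absolute constant factors, the largest number that any method can tolerate. Suppose that the inliers are unimodal and elliptical with unknown center and scatter, and let $\rho$ be the ratio of the $k$-th to the $(k+1)$-th principal scale. For the $k$-dimensional principal subspace, the optimal number of outliers per inlier is of order $(\rho-1)/(1+\log\rho)$, for every $k$ and in every dimension. The optimal breakdown point therefore exceeds $1/2$ for large $\rho$ and approaches one at the rate $(\log\rho)/\rho$. One Fisher-consistent estimator attains this order without knowing the gap or the contamination level, from a sample of size nearly linear in the dimension. The logarithm is forced by outliers arranged along a Kakeya set. We also find the exact minimax bias in the limit of a large gap. The main geometric tool is a sharp extension of Fejes T\'oth's zone theorem to Grassmannians.

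\section{Introduction}
The breakdown point of a robust PCA method has traditionally been studied through an underlying estimate of scale \citep{LiChen,Croux}. That approach does not say when a direction fails. In their work on modal PCA (MPCA), \citet{Sando} defined an angular breakdown point, the least fraction of added points that makes an estimated component orthogonal to its clean value. They bounded it from below for MPCA in terms of the difference between two modal heights, and they stressed the need to know how the tolerable contamination depends on the method and on the data. We ask how large it can be when the method is chosen in the best possible way.

Earlier results concern particular estimators or classes of estimators. The closest is that of \citet{Zamar}, who found a sharp bound, depending on the signal-to-noise ratio, on the breakdown point of orthogonal regression M-estimates. It is attained by an estimate of mode type. \citet{Han} gave a gap-dependent lower bound for winsorized PCA, using the largest principal angle as we do. \citet{Hubert} bounded the breakdown value of equivariant PCA under cellwise contamination. For directional data see \citet{HeSimpson}, and for the group arguments behind the classical ceiling of $1/2$ see \citet{Davies}.

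These works do not determine the optimum over all methods, and $1/2$ is often taken to be the limit for PCA as well. \citet{Xu} reach $1/2$ under an explained-variance criterion, and the bound of \citet{Sando} is always below $1/2$. The minimax rates of \citet{Chen} and the exact recovery results of \citet{Maunu} also concern a minority of adversarial outliers. List-decodable subspace recovery \citep{Raghavendra,Bakshi} allows a majority, but it returns several subspaces.

Let $\epsilon^*$ be the best angular breakdown point of a method that returns one subspace, and let $\rho^2$ be the ratio of the two eigenvalues on either side of the cut. Our main result is
\begin{equation}\label{eq:main}
\frac{\epsilon^*}{1-\epsilon^*}\;\asymp\; g(\rho):=\frac{\rho-1}{1+\log\rho}\qquad(1<\rho<\infty),
\end{equation}
with absolute constants. In detail, we prove the following.
\begin{itemize}
\item One estimator attains \eqref{eq:main} at all unimodal elliptical distributions simultaneously. When the ratio $\epsilon/(1-\epsilon)$ is below a constant multiple of $g(\rho)$, its error is at most $\pi/2-(1-\epsilon)/100$, whatever the dimensions. It has a finite-sample version.
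\item No estimator does better, at any Gaussian spectrum. For subspaces of dimension at least two, the logarithm remains necessary in the worst case even when the center is known.
\item For fixed $\epsilon$, the minimax bias is $\frac{\pi}{2}\bigl(1-\lfloor 1/(1-\epsilon)\rfloor^{-1}\bigr)+O(1/\rho)$.
\end{itemize}

Several ideas are borrowed. Placing one distribution in several contamination neighborhoods goes back to \citet{Huber}. Our contamination adapts the construction of \citet{Keich} of small Kakeya sets to needles with Gaussian tails. Our overlap estimate adapts the $L^2$ argument of \citet{Cordoba} to arbitrary measures, unequal eccentricities and arbitrary dimension. The zone theorem for the sphere is due to \citet{Jiang}, and we extend it with the polynomial method of \citet{Ortega}, \citet{Zhao} and \citet{Glazyrin}.

Section~\ref{sec:approach} defines the model and the estimator, and Section~\ref{sec:theory} states the results. Limitations are discussed in the conclusion. The proofs are collected in the appendices.

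\section{Notation and Proposed Approach}\label{sec:approach}
Fix $1\le k<d$, and let $\G$ be the set of $k$-dimensional linear subspaces of $\R^d$. With $\Pi_L$ the orthogonal projection onto $L$, the spectral distance
\[
\Theta(U,L)=\arcsin\|\Pi_U-\Pi_L\|
\]
is the largest principal angle between $U$ and $L$. It is a metric \citep{Qiu}, and it is unchanged on passing to orthogonal complements. The case $k=1$ corresponds to the first principal component, and $k=d-1$ to the first minor component.

Let $\E$ be the class of distributions with a density $\varphi\bigl((x-\mu)^\top\Sigma^{-1}(x-\mu)\bigr)$, where $\varphi$ is nonincreasing and the eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$ of $\Sigma$ satisfy $\sigma_k>\sigma_{k+1}$. No moments are assumed. For $P\in\E$, let $L(P)\in\G$ be the span of the first $k$ eigenvectors, and let $\rho(P)=\sigma_k/\sigma_{k+1}$. For Gaussian data, $\rho(P)$ is also the ratio of the modal heights along two consecutive axes, the quantities that MPCA maximizes. Given $\rho$, we write $\Delta=\min(1,\rho-1)$.

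An \emph{estimator} $T$ assigns to each probability measure $Q$ a nonempty set $T(Q)\subset\G$. Sets are allowed to accommodate ties, and an estimator is always judged by its worst value. Note that $Q=(1-\epsilon)P+\epsilon H$ for some distribution $H$ exactly when $Q\ge(1-\epsilon)P$.

\begin{defi}[Maximum bias and angular breakdown point]
\begin{align*}
B(T,P,\epsilon)&=\sup\{\Theta(U,L(P))\mid Q\ge(1-\epsilon)P,\ U\in T(Q)\},\\
\epsilon^*(T,P)&=\inf\{\epsilon\mid B(T,P,\epsilon)=\pi/2\},\qquad \inf\emptyset=1.
\end{align*}
The tolerated number of outliers per inlier is $\omega^*(T,P)=\epsilon^*/(1-\epsilon^*)$.
\end{defi}

Like MPCA, our method looks for affine subspaces near which the data concentrate. It measures concentration by comparing two hyperplanes, so it needs neither a bandwidth nor a preliminary center. For $\mu\in\R^d$, $L\in\G$, $0<\theta\le\pi/2$ and $\lambda>0$, a \emph{$(\theta,\lambda)$-wedge} of $(\mu,L)$ is a set
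\[
W=\bigl\{x \bigm| |(v\cos\theta+u\sin\theta)^\top x-m|\le\lambda|v^\top(x-\mu)|\bigr\},
\]
where $v\in L^\perp$ and $u\in L$ are unit vectors and $m\in\R$. For $\lambda=1$, it consists of the points that are at least as close to a tilted hyperplane as to a hyperplane containing $\mu+L$.

\begin{defi}[Fits]
Fix $Q$ and a tolerance $\eta\ge0$. Let $\nu\le Q$ be a measure of mass $\alpha>0$, and let $\rho>1$. We call $(\nu,\mu,L,\rho)$ a \emph{fit} if
\begin{equation}\label{eq:fit}
\nu(W)\le\frac{2\alpha\lambda}{\rho\theta}+\eta^2\quad\text{for every $(\theta,\lambda)$-wedge $W$ of $(\mu,L)$.}
\end{equation}
A fit is \emph{balanced} if
\begin{equation}\label{eq:bal}
\nu(W)\le\alpha\Bigl(\frac12-\frac{\Delta\theta}{10}\Bigr)+\eta\quad\text{for every $(\theta,1)$-wedge $W$ of $(\mu,L)$.}
\end{equation}
A fit is \emph{thin} if $\alpha\ge4\eta$ and $\alpha\rho\ge M\log_2(2/\alpha)$, where $M=20000$.
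\end{defi}

Outliers can create fits that look better than the true one. For this reason the estimator does not select the best fit. It stays close to the balanced fits that carry almost all of the mass, and it avoids being perpendicular to any thin fit.

\begin{defi}[Wedge estimator]
$T_\eta(Q)$ is the set of $U\in\G$ such that
\begin{align}
\Theta(U,L)&\le 6\,\frac{1-\alpha+2\eta}{\alpha\Delta}&&\text{for every balanced fit,}\label{eq:C1}\\
\Theta(U,L)&\le\frac\pi2-\frac{\alpha}{100}&&\text{for every thin fit.}\label{eq:C2}
\end{align}
\end{defi}

This set is equivariant under rigid motions and dilations. The tolerance accounts only for sampling error, and the population estimator is $T_0$.

\section{Theoretical Properties}\label{sec:theory}
We first show that the constraints \eqref{eq:C1} and \eqref{eq:C2} can always be met. We then treat the breakdown point, finite samples and the minimax bias. Throughout, $c=1/(8M)$, and $C$ denotes an absolute constant whose value may change from line to line.

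\subsection{Existence of the Estimate}
\begin{theo}[Zone theorem for subspaces]\label{th:zone}
Let $L_1,\dots,L_p\in\G$, and let $r_1,\dots,r_p>0$ satisfy $\sum_i r_i\le\pi/2$. Then some $U\in\G$ satisfies $\Theta(U,L_i)\le\pi/2-r_i$ for all $i$. The bound $\pi/2$ on the sum is best possible for every $k$ and $d$.
\end{theo}

For $k=1$ and $k=d-1$ this is the theorem of \citet{Jiang}. Non-sharp bounds for general $k$ follow from the work of \citet{Noethen} on common complements. The sharp constant is used in our proof of the next result.

\begin{theo}[Existence]\label{th:exist}
$T_\eta(Q)$ is nonempty for every probability measure $Q$ and every $\eta\ge0$.
\end{theo}

Thin fits with different directions can share only a little mass. The proof uses this to cover their directions by balls of small total radius, and then applies Theorem~\ref{th:zone}.

\subsection{Breakdown Point}
\begin{theo}[Optimal breakdown point]\label{th:main}
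Let $1\le k<d$.
\begin{enumerate}
\item[(i)] Let $P\in\E$, $\rho=\rho(P)$, $0\le\epsilon<1$ and $\omega=\epsilon/(1-\epsilon)$. Then $B(T_0,P,\epsilon)\le6\omega/\Delta$, and
\[
B(T_0,P,\epsilon)\le\frac\pi2-\frac{1-\epsilon}{100}\qquad\text{whenever }\omega\le c\,g(\rho).
\]
In particular, $T_0(P)=\{L(P)\}$ and $\omega^*(T_0,P)\ge c\,g(\rho)$.
\item[(ii)] For every estimator $T$ and every Gaussian $P\in\E$, some image $P'$ of $P$ under a rigid motion satisfies $\omega^*(T,P')\le C\,g(\rho(P))$. If $T$ is equivariant under rigid motions, this holds for $P$ itself.
\end{enumerate}
\end{theo}

Part (ii) applies even to estimators that know the contamination level, the whole spectrum and the Gaussian form. Its mechanism is visible in the plane. Rotating an elongated Gaussian about its center sweeps out an envelope of mass $\rho$. If the Gaussian is also translated, as in Kakeya's needle problem, an envelope of mass $O(\rho/\log\rho)$ contains a copy in every direction. Any of these copies could be the inliers.

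Two extensions are proved at the end of Appendix~C. The order \eqref{eq:main} also holds for each individual eigenvector, with $\rho$ the smaller of its two adjacent ratios. The lower bound on $\omega^*(T_0,P)$ also holds, with a smaller constant, for every log-concave $P$ whose covariance gap $\rho$ exceeds an absolute constant.

The construction just described moves the center. When $k\ge2$, a coordinate of large variance can play the same role.

\begin{theo}[Known center]\label{th:center}
Let $2\le k<d$, $\rho>1$ and $\epsilon/(1-\epsilon)\ge C\,g(\rho)$. For every estimator $T$, the supremum of $B(T,P,\epsilon)$ over mean-zero Gaussian $P$ with $\rho(P)\ge\rho$ is $\pi/2$.
\end{theo}

For $d\ge3$, this includes the centered first minor component, which is the setting of the breakdown bound of \citet{Sando}.

\subsection{Finite Samples}
Fix $0<\delta<1$. For a dataset $Y$ of size $n$ with empirical measure $Q_Y$, put $\hat T(Y)=T_{\eta_n}(Q_Y)$, where
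\[
\eta_n=2\sqrt{\frac{4(d+1)\log(2n+1)+\log(4/\delta)}{n}}.
\]

\begin{theo}[Finite-sample guarantee]\label{th:finite}
Let $Y_a$ be an i.i.d.\ sample of size $a$ from $P\in\E$, and let $\rho=\rho(P)$. With probability at least $1-\delta$, the following holds for all $b\ge0$, all datasets $Y_b$ of size $b$ and all $U\in\hat T(Y_a\cup Y_b)$. With $n=a+b$ and $\alpha=a/n$,
\begin{align*}
\Theta(U,L(P))&\le\frac{6}{\Delta}\Bigl(\frac ba+\frac{2\eta_n}{\alpha}\Bigr),\\
\Theta(U,L(P))&\le\frac\pi2-\frac{\alpha}{100}\qquad\text{if }\ \frac ba\le c\,g(\rho)\ \text{ and }\ \eta_n\le\frac{\alpha\Delta}{250}.
\end{align*}
If $\eta_a<\Delta/\{1200(1+c\,g(\rho))\}$, then on the same event $\Theta(U,U_0)<\pi/2$ for every $U_0\in\hat T(Y_a)$ whenever $b\le c\,g(\rho)\,a$.
\end{theo}

The outliers may depend on $Y_a$. The last assertion says that the finite-sample angular breakdown point, in the sense of \citet{Sando}, exceeds $cg(\rho)/(1+cg(\rho))$. For fixed $\rho$ and $\delta$, it requires $O(d\log d)$ inliers.

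\subsection{Minimax Bias}
Let $B^*(\epsilon,\rho)=\inf_T\sup\{B(T,P,\epsilon)\mid P\in\E,\ \rho(P)\ge\rho\}$.

\begin{theo}[Minimax bias for a large gap]\label{th:bias}
Let $0\le\epsilon<1$, $\alpha=1-\epsilon$ and $N=\lfloor1/\alpha\rfloor$. For all $1\le k<d$ and $\rho>1$,
\[
0\le B^*(\epsilon,\rho)-\frac\pi2\Bigl(1-\frac1N\Bigr)\le\frac{N(N+1)\alpha}{\{(N+1)\alpha-1\}\rho}.
\]
\end{theo}

The limit is a staircase, with jumps at $\epsilon=1/2,2/3,3/4,\dots$. With $60\%$ outliers, for instance, the best guaranteed error lies between $\pi/4$ and $\pi/4+12/\rho$ in every dimension. Thus accurate recovery ends at $1/2$, while angular breakdown can occur much later. Since $\pi/(2N)\le\pi\alpha$, the margin $(1-\epsilon)/100$ in Theorem~\ref{th:main} is optimal up to a constant factor.

\section*{Conclusion}
We determined the order of the contamination that PCA can tolerate, uniformly over the dimension, the rank and the spectrum. It is governed by one eigenvalue ratio, with a logarithmic loss that comes from the planar Kakeya problem.

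Two limitations remain. The constants in \eqref{eq:main} have not been optimized and are far apart. The wedge estimator is defined by a feasibility problem for which we give no efficient algorithm, so it serves as a benchmark for practical methods. We leave open how much of this robustness is attainable in polynomial time.

\section*{Appendix A: Proof of Theorem~\ref{th:zone}}
We use the following fact \citep[Lemma~2.1]{Glazyrin}. If a nonzero real trigonometric polynomial has degree at most $D$, then each point of maximum modulus is at distance at least $\pi/(2D)$ from each zero.

By compactness of $\G$, we may assume $\sum_ir_i<\pi/2$. Choose a small $\tau>0$ and even integers $n_i\ge r_i/\tau$ such that $D=\sum_in_i$ satisfies $D\tau<\pi/2$. Put $\Psi_i=\{\tau,3\tau,\dots,(n_i-1)\tau\}$. Representing $U\in\G$ by a matrix with orthonormal columns, define
\[
F(U)=\prod_{i=1}^p\prod_{\psi\in\Psi_i}\det\bigl(U^\top\Pi_{L_i}U-\sin^2\!\psi\;I_k\bigr).
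\]
This does not depend on the basis. Each factor is real analytic on the connected manifold $\G$ and is nonzero at $U=L_i$. Hence $F\not\equiv0$. Let $U$ maximize $|F|$.

Fix $i$ and put $\theta=\Theta(U,L_i)$. We may assume $\theta>0$. The singular value decomposition gives orthonormal bases $(u_j)$ of $U$ and $(l_j)$ of $L_i$ with $\Pi_{L_i}u_j=l_j\cos\theta_j$ and $\theta_1=\theta$. Write $u_1=l_1\cos\theta+y\sin\theta$, where $y\perp L_i$ is a unit vector. For $j\ge2$, the vector $u_j$ is orthogonal to $u_1$ and $l_1$, hence also to $y$. The matrix
\[
U(t)=(l_1\cos t+y\sin t,\ u_2,\dots,u_k)
\]
therefore has orthonormal columns, and $U(\theta)=U$.

In every determinant defining $F(U(t))$, only the first row and first column depend on $t$. Each determinant is thus a trigonometric polynomial of degree at most two. There are $D/2$ factors, so $F(U(t))$ has degree at most $D$. Its modulus is maximal at $t=\theta$. Moreover,
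\[
U(t)^\top\Pi_{L_i}U(t)=\operatorname{diag}(\cos^2t,\cos^2\theta_2,\dots,\cos^2\theta_k),
\]
so it vanishes at $t=\pi/2-\psi$ for every $\psi\in\Psi_i$. Consequently $|\pi/2-\theta-\psi|\ge\pi/(2D)>\tau$ for all these $\psi$. The intervals $[\psi-\tau,\psi+\tau]$ cover $[0,r_i]$, and hence $\pi/2-\theta>r_i$.

For sharpness, and for later use, let $e_1,\dots,e_d$ be the standard basis and put
\[
\Lambda_t=\operatorname{span}(e_1,\dots,e_{k-1},\ e_k\cos t+e_{k+1}\sin t).
\]
Then $\Theta(\Lambda_t,\Lambda_{t'})$ is the distance between $t$ and $t'$ in $\R/\pi\mathbb Z$. In the displayed basis, $\det(U^\top\Lambda_t)$ is a linear combination of $\cos t$ and $\sin t$, so it has a zero. Thus
\begin{equation}\label{eq:loop}
\text{for every $U\in\G$ there is $t\in[0,\pi)$ with }\Theta(U,\Lambda_t)=\pi/2.
\end{equation}
If $\sum_ir_i>\pi/2$, cover $\R/\pi\mathbb Z$ by open arcs with radii $r_i$ and centers $t_i$. By \eqref{eq:loop}, every $U$ has $\Theta(U,\Lambda_{t_i})>\pi/2-r_i$ for some $i$. \qed

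\section*{Appendix B: Proof of Theorem~\ref{th:exist}}
To each fit we attach
\[
f=\frac{d\nu}{dQ}\in[0,1],\qquad \zeta=\frac{1-\alpha+2\eta}{\alpha\Delta},\qquad \ell=\log_2\frac2\alpha\ge1.
\]

\paragraph{Step 1: two fits.}
Consider two fits with $\theta=\Theta(L,L')>0$. Let $v\in L^\perp$ and $v'\in L'^\perp$ be principal vectors for the largest principal angle, so that $\Pi_{L^\perp}v'=v\cos\theta$ and $\Pi_{L'^\perp}v=v'\cos\theta$. Then
\[
W=\{x\mid |v'^\top(x-\mu')|\le\lambda|v^\top(x-\mu)|\}
\]
is a $(\theta,\lambda)$-wedge of $(\mu,L)$, and its complement lies in a $(\theta,1/\lambda)$-wedge of $(\mu',L')$. Also,
\begin{equation}\label{eq:split}
\int ff'\,dQ\le\nu(W)+\nu'(W^c).
\end{equation}
Applying \eqref{eq:fit} to both terms and optimizing over $\lambda$ gives
\begin{equation}\label{eq:overlap}
\int ff'\,dQ\le\frac4\theta\sqrt{\frac{\alpha\alpha'}{\rho\rho'}}+2\eta^2.
\end{equation}
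If both fits are balanced, take $\lambda=1$ and use \eqref{eq:bal} together with $ff'\ge f+f'-1$. After rearranging,
\[
\theta(\alpha\Delta+\alpha'\Delta')\le5(1-\alpha+2\eta)+5(1-\alpha'+2\eta)=5(\alpha\Delta\zeta+\alpha'\Delta'\zeta').
\]
Hence any two balanced fits satisfy
\begin{equation}\label{eq:close}
\Theta(L,L')\le5\max(\zeta,\zeta').
\end{equation}

\paragraph{Step 2: reduction to a finite family.}
Each constraint defines a closed subset of the compact space $\G$. It is therefore enough to satisfy the constraints of a finite family of fits. If the family contains a balanced fit, give the index $0$ to one with the smallest $\zeta$. Otherwise put $f_0=0$ and choose $L_0$ arbitrarily. Let $\kappa=\int(1-f_0)\,dQ\le1$. In the first case $\kappa\le\zeta_0$.

Call a thin fit \emph{far} if $\Theta(L,L_0)>\pi/4$. Number the far fits so that $\alpha_1\ge\alpha_2\ge\cdots$, and write $\theta_{ij}=\Theta(L_i,L_j)$. Thinness gives
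\begin{equation}\label{eq:thin}
\frac{\alpha_i}{\rho_i}\le\frac{\alpha_i^2}{M\ell_i},\qquad 2\eta^2\le\frac{\alpha_i\alpha_j}{8}.
\end{equation}
By \eqref{eq:overlap}, $\int f_if_0\,dQ\le16\alpha_i/(\pi\sqrt M)+\alpha_i^2/8\le\alpha_i/2$. Thus every far fit satisfies
\begin{equation}\label{eq:outside}
\int f_i(1-f_0)\,dQ\ge\alpha_i/2.
\end{equation}

\paragraph{Step 3: a well-spread subfamily has small mass.}
Build a set $J$ by examining the far fits in order. Include $i$ exactly when
\begin{equation}\label{eq:greedy}
s_i(r):=\sum_{j\in J,\ j<i,\ \theta_{ij}\le r}\alpha_j<100\,r\qquad\text{for all }r>0.
\end{equation}
We claim that $A=\sum_{j\in J}\alpha_j$ satisfies $A\le16\kappa$.

Fix $i\in J$. For $j\in J$ with $j<i$, condition \eqref{eq:greedy} gives $\alpha_i\le\alpha_j<100\theta_{ij}$. Group these $j$ according to the integer $q$ for which $2^{-q-1}<100\theta_{ij}\le2^{-q}$. Since $\theta_{ij}\le\pi/2$, we have $q\ge-8$. By \eqref{eq:greedy}, the sum of $\alpha_j/\theta_{ij}$ over each group is at most $200$. Every member of group $q$ satisfies $\max(1,q)\le\ell_j\le\ell_i$. Therefore
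\[
\sum_{j\in J,\ j<i}\frac{\alpha_j}{\theta_{ij}\sqrt{\ell_j}}\le200\Bigl(9+\sum_{1\le q\le\ell_i}q^{-1/2}\Bigr)\le2200\sqrt{\ell_i}.
\]
Put $S=\sum_{j\in J}f_j$. By \eqref{eq:overlap}, \eqref{eq:thin} and $f_j^2\le f_j$,
\[
\int S^2dQ\le A+2\sum_{\substack{i,j\in J\\ j<i}}\Bigl(\frac{4\alpha_i\alpha_j}{M\theta_{ij}\sqrt{\ell_i\ell_j}}+\frac{\alpha_i\alpha_j}8\Bigr)\le A+\frac{17600}{M}A+\frac{A^2}8\le2A+\frac{A^2}{8}.
\]
By \eqref{eq:outside} and the Cauchy--Schwarz inequality,
\[
\frac{A^2}4\le\Bigl(\int S(1-f_0)\,dQ\Bigr)^2\le\kappa\int S^2dQ\le2\kappa A+\frac{A^2}8.
\]
This proves the claim.

\paragraph{Step 4: covering the far fits.}
For $i\in J$, put $R_i=\alpha_i/100$. For a far fit $i\notin J$, choose $r>0$ with $s_i(r)\ge100r$, and put $R_i=s_i(r)/100\ge r$. That sum is nonempty and its terms are at least $\alpha_i$. In both cases, then, $R_i\ge\alpha_i/100$, and the closed ball $\mathcal B_i$ of radius $R_i$ about $L_i$ satisfies
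\[
\sum_{j\in J,\ L_j\in\mathcal B_i}\alpha_j\ge100R_i.
\]
Go through the balls in order of decreasing radius, keeping each one that is disjoint from those already kept. Let $V$ index the kept balls. By disjointness and Step~3,
\[
\sum_{p\in V}3R_p\le\frac{3A}{100}\le\frac\kappa2.
\]
Every $\mathcal B_i$ meets some $\mathcal B_p$ with $p\in V$ and $R_p\ge R_i$. For this $p$,
\begin{equation}\label{eq:cover}
\Theta(L_i,L_p)+\alpha_i/100\le3R_p.
\end{equation}

\paragraph{Step 5: choice of the subspace.}
Apply Theorem~\ref{th:zone} to the subspaces $L_p$, $p\in V$, with radii $3R_p$, together with $L_0$ with radius $\pi/2-\kappa/2$. We obtain $U$ with
\[
\Theta(U,L_0)\le\kappa/2,\qquad\Theta(U,L_p)\le\pi/2-3R_p\quad(p\in V).
\]
By \eqref{eq:cover}, constraint \eqref{eq:C2} holds for every far fit. Every other thin fit has $\Theta(U,L)\le1/2+\pi/4<\pi/2-1/100$. By \eqref{eq:close}, every balanced fit has $\Theta(U,L)\le\zeta_0/2+5\zeta\le6\zeta$, which is \eqref{eq:C1}. \qed

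\section*{Appendix C: Proof of Theorem~\ref{th:main}}
\subsection*{Attainability}
\begin{lemm}\label{lem:wedge}
Let $P\in\E$ have center $\mu$ and $\rho(P)\ge\rho>1$. Every $(\theta,\lambda)$-wedge $W$ of $(\mu,L(P))$ satisfies $P(W)\le\lambda/(\rho\theta)$. If $\lambda=1$, then also $P(W)\le1/2-\Delta\theta/10$.
\end{lemm}
\begin{proof}
Let $X\sim P$. Since $u^\top\Sigma v=0$, the pair
\[
(x,y)=\Bigl(\frac{v^\top(X-\mu)}{\sqrt{v^\top\Sigma v}},\ \frac{u^\top(X-\mu)}{\sqrt{u^\top\Sigma u}}\Bigr)
\]
has a radially nonincreasing density. Its law is therefore a mixture of uniform laws on centered discs. With $r=(u^\top\Sigma u/v^\top\Sigma v)^{1/2}\ge\rho$, the event $X\in W$ takes the form
\[
|x\cos\theta+r(y-h)\sin\theta|\le\lambda|x|
\]
for some $h\in\R$. A dilation changes only $h$, so it suffices to consider the unit disc. For fixed $x$, the admissible $y$ form an interval of length $2\lambda|x|/(r\sin\theta)$. The probability is thus at most $2\lambda/(\pi r\sin\theta)\le\lambda/(\rho\theta)$.

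For $\lambda=1$, the event says that $y-h$ lies between $x\tan\beta_1$ and $-x\tan\beta_2$, where the acute angles $\beta_1,\beta_2$ are given by
\[
\tan\beta_1=\frac{1-\cos\theta}{r\sin\theta},\qquad\tan\beta_2=\frac{1+\cos\theta}{r\sin\theta}.
\]
Their sum $\beta$ satisfies $\cot\beta=\frac12(r-r^{-1})\sin\theta$. We show that the region occupies a fraction at most $\beta/\pi$ of every centered circle. By scaling and symmetry, take the unit circle and $h\ge0$. If $h<1$, the two arcs intercepted by the crossing chords have total length $2\beta$. If $h\ge1$, every point of the circle in the region lies on or above one of the two lines. These lines are at distances $h\cos\beta_i\ge\cos\beta_i$ from the origin, so they cut off arcs of lengths at most $2\beta_i$. Hence
\[
P(W)\le\frac\beta\pi=\frac12-\frac1\pi\arctan\Bigl(\frac{r-r^{-1}}2\sin\theta\Bigr).
\]
Now $(r-r^{-1})/2\ge3\Delta/4$, $\sin\theta\ge2\theta/\pi$, and $\arctan z\ge\pi z/4$ on $[0,1]$. The subtracted term is therefore at least $3\Delta\theta/(8\pi)\ge\Delta\theta/10$.
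\end{proof}

\begin{lemm}\label{lem:margin}
If a balanced fit satisfies $(1-\alpha)/\alpha\le c\,g(\rho)$ and $\eta\le\alpha\Delta/250$, then $\Theta(U,L)\le\pi/2-\alpha/100$ for all $U\in T_\eta(Q)$.
\end{lemm}
\begin{proof}
If $4cg(\rho)<1$, then $(1-\alpha)/\alpha\le\Delta/4$. By \eqref{eq:C1}, $\Theta(U,L)\le3/2+12/250<\pi/2-1/100$. If $4cg(\rho)\ge1$, then $1/\alpha\le5cg(\rho)\le\rho$, and
\[
\frac1\alpha\log_2\frac2\alpha\le5c\,g(\rho)\log_2(2\rho)\le\frac{5c\rho}{\log2}\le\frac\rho M.
\]
Since $\alpha\ge4\eta$, the fit is thin and \eqref{eq:C2} applies.
\end{proof}

If $Q\ge(1-\epsilon)P$, Lemma~\ref{lem:wedge} shows that $((1-\epsilon)P,\mu,L(P),\rho(P))$ is a balanced fit with $\eta=0$. Part (i) follows from Theorem~\ref{th:exist}, constraint \eqref{eq:C1} and Lemma~\ref{lem:margin}.

\subsection*{Impossibility}
Let $O_t$ be the rotation of the plane by the angle $t$, and let $E(R)=\{(x,y)\mid x^2+\rho^2y^2<R^2\}$. We need a single arrangement that compresses all level sets of a Gaussian density at once.

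\begin{lemm}\label{lem:kakeya}
For each $\rho>1$ there is a bounded family $(\mu_t)_{0\le t<\pi}$ in $\R^2$ such that, for all $R>0$,
\[
\operatorname{area}\Bigl(\bigcup_t\bigl(\mu_t+O_tE(R)\bigr)\Bigr)\le C\,\frac{R+R^{5/2}}{1+\log\rho}.
\]
\end{lemm}
\begin{proof}
By taking four rotated copies, we need only treat $0\le t\le\pi/4$. Let $N=\lceil\frac14\log_2\rho\rceil$, so that $1+\log\rho\le4N$ and $N\le4^{N-1}\le\sqrt\rho$. For $i\ge1$, put
\[
n_i=\max\{1,\min(i,2N-i)\},\qquad x_i=\pm\bigl(N^2/n_i^2-1\bigr),
\]
with the plus sign for $i\le N$ and the minus sign otherwise. The nodes $x_i$ decrease from $N^2-1$ through $x_N=0$ to $1-N^2$, and are constant from $i=2N-1$ on.

Fix a binary expansion $\tan t=\sum_{i\ge1}\xi_i2^{-i}$. The line
\begin{equation}\label{eq:line}
y=\sum_{i\ge1}\xi_i2^{-i}(x-x_i)
\end{equation}
has slope $\tan t$. Let $\mu_t$ be its point with $x=0$. Then $\|\mu_t\|\le N^2$. The ellipse $\mu_t+O_tE(R)$ lies in the strip $|x|<R$, within vertical distance $\sqrt2R/\rho$ of this line.

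Fix $x$. Choose $j\le2N-1$ so that $x_j$ is the node closest to $x$ in the closed interval between $0$ and $x$. Put $w=(1+|x|)^{3/2}/N$. Then
\[
N^2/n_j^3=(1+|x_j|)^{3/2}/N\le w.
\]
The mean value theorem gives $|x_{i+1}-x_i|\le2N^2/\min(n_i,n_{i+1})^3$. If $n_j\ge2$, the next node away from zero lies beyond $x$, so $|x-x_j|\le2N^2/(n_j-1)^3\le16w$. If $n_j=1$, then $1+|x|\ge N^2$ and $|x-x_j|\le1+|x|\le w$. Also $n_j\le n_{j+l}+l\le(1+l)n_{j+l}$ for $l\ge0$. Summing the gaps between nodes, we obtain
\[
|x-x_{j+l}|\le\{16+2l(1+l)^3\}\,w\qquad(l\ge0).
\]

For each of the $2^{j-1}$ choices of $\xi_1,\dots,\xi_{j-1}$, the values \eqref{eq:line} at $x$ lie in an interval of length $\sum_{i\ge j}2^{-i}|x-x_i|$. The vertical section of the union at $x$ therefore has length at most
\[
\sum_{l\ge0}2^{-l-1}|x-x_{j+l}|+2^{2N-2}\,\frac{3R}\rho\le\frac{C(1+|x|)^{3/2}+3R}{N}.
\]
Integration over $|x|<R$ completes the proof.
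\end{proof}

Let $p_t$ be the density of $\mathcal N\bigl(0,O_t\operatorname{diag}(1,\rho^{-2})O_t^\top\bigr)$. For $z\in\R$, define
\[
Z(z)=\int_{\R^2}\sup_tp_t(x-z\mu_t)\,dx=\frac{\rho}{2\pi}\int_0^\infty\operatorname{area}\Bigl(\bigcup_t\bigl(z\mu_t+O_tE(R)\bigr)\Bigr)Re^{-R^2/2}\,dR.
\]
The supremum is lower semicontinuous, hence measurable, and the equality follows by integrating over level sets. For $z=0$ the union is a disc of radius $R$. For $z\ne0$ it is the image under multiplication by $z$ of the union in Lemma~\ref{lem:kakeya} with radius $R/|z|$. Hence
\begin{equation}\label{eq:Z}
Z(0)=\rho,\qquad Z(z)\le C\bigl(|z|+|z|^{-1/2}\bigr)\frac{\rho}{1+\log\rho}\quad(z\ne0).
\end{equation}
Take $z=0$ if $\rho\le2$ and $z=1$ otherwise. In both cases $Z(z)-1\le Cg(\rho)$.

Now let $P\in\E$ be Gaussian with $\rho(P)=\rho$. Choose coordinates and the unit of length so that $P$ is centered, $\Sigma$ is diagonal with decreasing entries, and $\sigma_k=1$. Obtain $P_t$ from $P$ by applying $O_t$ and then translating by $z\mu_t$ in the plane of $e_k,e_{k+1}$. Then $L(P_t)=\Lambda_t$. The other coordinates are independent of this plane, so the supremum of the densities of the $P_t$ has integral $Z(z)$. Normalizing it gives a distribution $Q$ with $Q\ge P_t/Z(z)$ for all $t$.

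Take $U\in T(Q)$. By \eqref{eq:loop}, $\Theta(U,L(P_t))=\pi/2$ for some $t$. Thus $\omega^*(T,P_t)\le Z(z)-1\le Cg(\rho)$. If $T$ is equivariant, then $\omega^*(T,P_t)=\omega^*(T,P)$. This proves (ii). \qed

\subsection*{The Two Extensions}
For the $k$-th eigenvector, $1<k<d$, let a fit carry a nested pair $L^-\subset L$ of dimensions $k-1$ and $k$. Impose the wedge conditions for both subspaces, and state the constraints for the line $L\cap(L^-)^\perp$. Its projection is $\Pi_L-\Pi_{L^-}$. If the lines of two fits form an angle $\theta$, then one of the two pairs of subspaces forms an angle at least $\frac12\sin\theta\ge\theta/\pi$. Hence \eqref{eq:overlap} and \eqref{eq:close} hold with $4\pi$ and $5\pi$ in place of $4$ and $5$. Steps 2--5 then apply in the space of lines, with $\pi M$ in place of $M$ and $17$ in place of $6$. Part (i) follows with adjusted constants. For (ii), rotate in the coordinate plane that has the smaller ratio. The eigenvector runs through all lines of that plane, and one of them is perpendicular to the estimate.

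Next let $P$ be log-concave, with mean $\mu$ and covariance $\Sigma$. The pair $(x,y)$ in Lemma~\ref{lem:wedge} is then isotropic and log-concave. Its density is at most $Ce^{-\|(x,y)\|/C}$ \citep[Theorem~2]{Kim}, and the same integration gives $P(W)\le C_0\lambda/(\rho\theta)$ for an absolute $C_0$. Thus $((1-\epsilon)P,\mu,L(P),\rho/C_0)$ is a fit when $\rho>C_0$. The second case of Lemma~\ref{lem:margin} does not use balance. It gives $\omega^*(T_0,P)\ge c\,g(\rho/C_0)$ as soon as $4c\,g(\rho/C_0)\ge1$.

\section*{Appendix D: Proof of Theorem~\ref{th:center}}
For $\rho\le2$, the distributions in Appendix~C are already centered. For $\rho>2$, take $\mu_t$ and $Z$ from Appendix~C with $2\rho$ in place of $\rho$. Let $G_1,\dots,G_d$ be independent standard normal variables. For $s>0$, let $P_{t,s}$ be the centered Gaussian law of $X$, where
\[
X_j=sG_j\ \ (j<k),\qquad
\binom{X_k}{X_{k+1}}=O_t\binom{G_k}{G_{k+1}/(2\rho)}+G_1\mu_t,\qquad
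X_j=\frac{G_j}{2\rho}\ \ (j>k+1).
\]
Conditioning on $X_1$ shows that the supremum over $t$ of these densities has integral $\mathrm E[Z(G_1)]$. Since $|G_1|^{-1/2}$ is integrable, \eqref{eq:Z} bounds this by $Cg(\rho)$, independently of $s$. Under the assumption on $\epsilon$, there is therefore a distribution $Q_s$ with $Q_s\ge(1-\epsilon)P_{t,s}$ for all $t$.

We have $G_1=X_1/s$, and the $\mu_t$ are bounded. As $s\to\infty$, the inverse covariance of $P_{t,s}$ thus converges, uniformly in $t$, to
\[
0_{k-1}\oplus O_t\operatorname{diag}(1,4\rho^2)O_t^\top\oplus4\rho^2I_{d-k-1}.
\]
The $k$ smallest eigenvalues of this matrix are separated from the others, and their eigenvectors span $\Lambda_t$. Hence $\rho(P_{t,s})\to2\rho$ and $\Theta(L(P_{t,s}),\Lambda_t)\to0$, uniformly in $t$. Apply \eqref{eq:loop} to an element of $T(Q_s)$ and let $s\to\infty$. \qed

\section*{Appendix E: Proof of Theorem~\ref{th:finite}}
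Let $P_a$ be the empirical measure of $Y_a$. We use the relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{Boucheron}. If a class of sets has at most $K$ traces on any $2a$ points, then with probability at least $1-\delta$ all its members satisfy
\[
P_a(W)-P(W)\le2\sqrt{P_a(W)\,\frac{\log K+\log(4/\delta)}a}.
\]
A wedge is the set on which a product of two affine functions is nonpositive. It is thus a fixed Boolean combination of four half-spaces, and Sauer's lemma gives $K\le(2a+1)^{4(d+1)}$. With probability at least $1-\delta$, all wedges therefore satisfy $P_a(W)\le P(W)+\eta_a\sqrt{P_a(W)}$. This implies
\[
P_a(W)\le P(W)+\eta_a,\qquad P_a(W)\le2P(W)+\eta_a^2.
\]

The measure $\nu=\alpha P_a$ is dominated by the empirical measure of $Y_a\cup Y_b$. Moreover $\alpha\eta_a^2\le\eta_n^2$, and hence $\alpha\eta_a\le\eta_n$. By Lemma~\ref{lem:wedge}, $(\nu,\mu,L(P),\rho)$ is a balanced fit with tolerance $\eta_n$. The two displayed bounds follow from \eqref{eq:C1} and Lemma~\ref{lem:margin}.

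Under the last hypothesis of the theorem, $b\le cg(\rho)a$ implies $\eta_n\le\eta_a<\alpha\Delta/1200$. The first bound, with no outliers, gives $\Theta(U_0,L(P))\le12\eta_a/\Delta<\alpha/100$. Adding the second bound gives $\Theta(U,U_0)<\pi/2$. \qed

\section*{Appendix F: Proof of Theorem~\ref{th:bias}}
For the lower bound, take Gaussian laws $P_1,\dots,P_N$ with gap $\rho$ and $L(P_j)=\Lambda_{j\pi/N}$. Their uniform mixture dominates each $\alpha P_j$. By \eqref{eq:loop} and the triangle inequality, every $U$ has $\Theta(U,L(P_j))\ge\pi/2-\pi/(2N)$ for some $j$.

For the upper bound, let $\tau$ be the right-hand side in the theorem. Given $Q$, consider all $P\in\E$ with $\rho(P)\ge\rho$ and $\alpha P\le Q$. Suppose that $N+1$ of them have principal subspaces at pairwise distances greater than $\tau$, and put $f_i=\alpha\,dP_i/dQ$. By \eqref{eq:split} with $\lambda=1$ and Lemma~\ref{lem:wedge}, $\int f_if_j\,dQ<2\alpha/(\rho\tau)$ for $i\ne j$. Numbers $f_i\in[0,1]$ satisfy the Bonferroni inequality $\sum_if_i-1\le\sum_{i<j}f_if_j$. Integrating it gives
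\[
(N+1)\alpha-1<\frac{N(N+1)\alpha}{\rho\tau}=(N+1)\alpha-1,
\]
a contradiction. The subspaces $L(P)$ are therefore covered by at most $N$ closed balls of radius $\tau$. Theorem~\ref{th:zone}, applied to the centers with radii $\pi/(2N)$, gives a subspace $U$ within $\frac\pi2(1-1/N)+\tau$ of every such $L(P)$. Set $T(Q)=\{U\}$, choosing $U$ arbitrarily if there is no such $P$. \qed

\end{document}
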